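\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\risk}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\relu}{relu}

\title{Adversarial Domain Adaptation and Entanglement:\\ Optimal Guarantees in Polynomial Time}
\author{Claude}
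\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for unsupervised domain adaptation (UDA) align a labeled source with an unlabeled target, often through a min--max game between networks. Alignment can entangle the classes, and this entanglement cannot be observed without target labels. What a learner can do is minimize the worst case over all target labelings that its assumptions allow. This is again a game, in general neither convex nor concave. In this paper, we prove that such games, with any fixed number of alternations, can be solved globally to any fixed accuracy in time polynomial in the dimension. The result covers norm-bounded networks of any width, and inputs that are mixtures of a fixed number of log-concave distributions with bounded means and covariances. The two domains need not be close. As a consequence, the instance-wise minimax target risk of UDA can be attained and certified in polynomial time, up to an arbitrarily small fixed slack. The proof finds approximate reflection symmetries of the data, which carry every strategy to one in a list of polynomial size.
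\end{abstract}

\section{Introduction}

Classifiers are routinely deployed on data that differ from their training data, and labels for the new data are often unavailable. The usual remedy is to train a network whose outputs or features look alike in the two domains. Likeness is measured by optimal transport \citep{courty} or by a second, adversarial network \citep{ganin,zhang}.

\citet{koc} explained why this remedy is unreliable. They bound the target risk by the source risk, a Wasserstein distance between the output marginals, and an \emph{entanglement} term that charges for matching points with different labels. The last term needs target labels, so it cannot be optimized. In their experiments it varies widely with the model, the data and the optimizer. They leave open a closer analysis of the optimization, and the search for assumptions under which UDA is tractable.

There are two obstacles. The first is informational: many labelings of the target fit both the data and the learner's assumptions, so no method can promise less than the minimax risk over these labelings. The second is computational. To reach that risk, one has to minimize over networks a maximum over other networks, and local search gives no guarantee for such a problem.

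In this paper, we show that the second obstacle costs only polynomial time for a broad nonparametric family of inputs. We give an approximation scheme for \emph{every} objective built from a fixed number of alternating minima and maxima over networks, provided that the payoff is a Lipschitz function of the joint law of their outputs (Theorem~\ref{thm:game}). We then obtain a model with nearly optimal worst-case target risk, together with a nearly tight bound on that risk (Theorem~\ref{thm:minimax}). The worst case of the entanglement bound itself can be minimized within a factor of three (Corollary~\ref{cor:oracle}). The algorithm tests the structure that it needs, so on inputs outside the family it either rejects or still answers correctly. These are complexity results: the degree of the polynomial is very large, and we report no experiments.

\section{Related Work}

The classical bounds of \citet{bendavid} and \citet{mansour} control the target risk by a supremum over the hypothesis class. \citet{mansour} gave efficient algorithms for special cases, such as linear predictors with the squared loss. For networks, objectives of this kind are trained by gradient methods \citep{ganin,zhang}, and a small objective need not mean a small target risk \citep{zhao,koc}. The idea of bounding the risk by the largest disagreement with another aligned model is due to \citet{galanti} and \citet{chuang}, who approximate that maximum by training a network.

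The closest computational work is testable learning with distribution shift \citep{klivans,chandra}, from which we take the option to reject. In its basic form, the learner may reject whenever the two marginals differ. \citet{stavro} recently proposed a sharper benchmark, shift multiaccuracy, and gave efficient algorithms that make it small or reject. We minimize this benchmark for our model class, whatever its optimal value is, and we accept even when the domains are far apart.

For a single minimization in supervised learning, dimension reduction has been developed under Gaussian inputs \citep{dkktz} and recently under log-concave inputs \citep{dkm,zheng}. Our subject is alternation. To our knowledge, no polynomial-time approximation scheme was known for the min--max problems considered here, even for Gaussian mixtures.

We use several known tools. Moments of Poincar\'e measures were analyzed algorithmically by \citet{ks}. The polynomials in Lemma~\ref{lem:appell} were used by \citet{liuli}, and related cumulant bounds appear in \citet{bkl}. Our filter for list-decodable means \citep{csv} follows \citet{dkklt}. Polynomial-size nets and random contractions for tensor problems appear in \citet{bh} and \citet{mss}. Lemma~\ref{lem:list} combines an energy increment \citep{fk} with a finite form of the convexity of the joint essential numerical range \citep{lipoon}. Our treatment of alternation is modeled on the back-and-forth games of logic \citep{ehr}.

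\paragraph{Notation.} Inputs lie in $\R^d$, $d\ge2$. The simplex over $K$ classes is $\Y$, and labels are identified with its vertices. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The unit ball of $\R^d$ is $\ball$, and $\ball^r$ is the set of $r\times d$ matrices with rows in $\ball$. For a joint law $p$, the input marginal is $p_{\rm x}$ and the law of $(f(x),y)$ is $f\sharp p$. All parameters other than $d$ are fixed. Constants in $O(\cdot)$ may depend on them, but never on $d$ or on the distributions.

\section{Games in Domain Matching}

The learner draws samples from a labeled source $p$ and from the input marginal $q_{\rm x}$ of a target $q$. We use the metric loss $\ell(a,b)=\frac12\|a-b\|_1$ on $\Y$. The risk
\[
\risk_q(f)=\E_q\,\ell(f(x),y)=1-\E_q\ip{f(x)}{y}
\]
is then the probability of error when the predicted class is drawn from $f(x)$.

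\paragraph{Optimal Transport.} Let $W_{1,\ell}$ be the $1$-Wasserstein distance with cost $\ell$, and let $W_{1,\ell,\ell}$ be the one on output--label pairs with cost $\ell(s,s')+\ell(y,y')$. For laws of a vector $s$ and a label $y$, let $\W$ be the $1$-Wasserstein distance with cost $\min\{1,|s-s'|+\mathbf 1[y\ne y']\}$. The label term is omitted if there is no label. A function of laws is called \emph{Lipschitz} if it is $O(1)$-Lipschitz for $\W$ in each argument. Risks, $W_{1,\ell}$ and $W_{1,\ell,\ell}$ are all Lipschitz.

\subsection{Model and Data Assumptions}

\begin{assumption}[Lipschitz Models]\label{as:model}
The hypothesis class is $\Hc=\{x\mapsto g(Ux):U\in\ball^r,\ g\in\mathcal G\}$, where $\mathcal G$ is a fixed family of $L$-Lipschitz maps $\R^r\to\Y$, called heads.
\end{assumption}

This covers softmax classifiers and Lipschitz networks of any depth whose first layer has width $r$. Corollary~\ref{cor:wide} will remove the bound on the width.

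\begin{definition}
A probability measure $\mu$ on $\R^d$ is \emph{simple} if $|\E_\mu x|\le1$ and it satisfies the Poincar\'e inequality $\Var_\mu F\le\E_\mu|\nabla F|^2$ for all smooth $F\in L^2(\mu)$. A probability measure is \emph{$k$-regular} if it is dominated by a sum $\mu_1+\dots+\mu_k$ of simple measures.
\end{definition}

Every mixture of $k$ simple measures is $k$-regular, whatever its weights. The components may overlap and need not be related to the labels. Reweighting by a bounded density only increases $k$. Images of a standard Gaussian under $1$-Lipschitz maps satisfy the Poincar\'e inequality. So does every log-concave measure whose covariance is at most $cI$, for an absolute $c>0$ \citep[Theorem~1.1]{bkl}. We use that theorem only for this example. Since rescaling the inputs only changes $L$, any fixed bound on the means and covariances will do.

\begin{definition}
An algorithm \emph{certifiably} achieves a guarantee if, for all $p$ and $q$, it uses $d^{O(1)}$ samples and time, and with probability at least $0.9$ both of the following hold:
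\begin{enumerate}
\item if $p_{\rm x}$ and $q_{\rm x}$ are $k$-regular, it does not reject;
\item if it does not reject, the guarantee holds, whether or not the inputs are regular.
\end{enumerate}
\end{definition}

We count real arithmetic operations, and treat Gaussian sampling and eigendecomposition as polynomial-time primitives. We assume that heads, and objectives of finitely supported laws, can be evaluated in polynomial time. Some inputs have to be rejected. On inputs of unbounded scale a Lipschitz head acts as a threshold, and then even approximate minimization of the source risk is NP-hard \citep{gr}.

\subsection{Adversarial Objectives}

An \emph{objective} $\Psi(f_1,\dots,f_T)$ is a Lipschitz function of two laws: that of $(f_1(x),\dots,f_T(x),y)$ under $p$, and that of $(f_1(x),\dots,f_T(x))$ under $q_{\rm x}$. With $T=1$, an example is the Wasserstein regularized risk of \citet{koc},
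\[
\mathcal R(f)=\risk_p(f)+W_{1,\ell}(f\sharp p_{\rm x},f\sharp q_{\rm x}).
\]
With $T=2$, examples are the disparity bound of \citet{zhang} and the shift multiaccuracy error of \citet{stavro}. For our loss they lead to
\[
\inf_h\sup_f\big\{\risk_p(h)+\E_{q_{\rm x}}\ell(h,f)-\E_{p_{\rm x}}\ell(h,f)\big\}
\qquad\text{and}\qquad
\inf_h\sup_f\big\{\E_{q_{\rm x}}\ell(h,f)-\risk_p(f)\big\}.
\]

\begin{theorem}\label{thm:game}
Let Assumption~\ref{as:model} hold. Fix $\alpha>0$ and an objective $\Psi$, and let each $\opt$ below stand for either $\inf$ or $\sup$. One can certifiably compute
\[
\opt_{f_1\in\Hc}\ \opt_{f_2\in\Hc}\cdots\opt_{f_T\in\Hc}\Psi(f_1,\dots,f_T)
\]
within $\alpha$, together with a model $f_1\in\Hc$ that attains the outer optimum within $\alpha$.
\end{theorem}
\begin{proof}[Proof Sketch]
The heads can be discretized independently of $d$. Section~\ref{sec:analysis} reduces the first layers to a game tree of polynomial size, which we solve by backward induction.
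\end{proof}

Complete proofs of all statements are in the appendices.

\subsection{Entanglement}

Let $\gamma$ be an optimal coupling for $W_{1,\ell}(f\sharp p_{\rm x},f\sharp q_{\rm x})$. \citet{koc} define the label entanglement and the oracle upper bound as
\[
\mathcal E_q(f)=\int W_{1,\ell}\big(p(y\mid f(x)=s),\,q(y\mid f(x)=s')\big)\dd\gamma(s,s'),\qquad
\mathcal U_q(f)=\mathcal R(f)+\mathcal E_q(f).
\]
They derive $\mathcal U_q$ from the joint transport bound $\mathcal J_q(f)=\risk_p(f)+W_{1,\ell,\ell}(f\sharp p,f\sharp q)$. The triangle inequality under a coupling gives $\risk_q\le\mathcal J_q$, and they prove $\mathcal R\le\mathcal J_q\le\mathcal U_q$ and $\mathcal E_q\le\mathcal R+\risk_q$ (their Lemmas~3.2 and~B.1). Hence
\begin{equation}\label{eq:three}
\risk_q(f)\le\mathcal J_q(f)\le\mathcal U_q(f)\le3\mathcal J_q(f).
\end{equation}

A \emph{criterion} $\Phi_q(f)$ is a Lipschitz function of $f\sharp p$ and $f\sharp q$. Unlike an objective, it may depend on target labels. A typical assumption in UDA says that some criterion is small for some model. The choice $\Phi_q=\risk_p+\risk_q$ gives the low joint error assumption of \citet{bendavid}. By \eqref{eq:three}, the choice $\Phi_q=\mathcal J_q$ says that some model is accurate on the source, aligned, and not entangled.

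\begin{definition}
Given a criterion $\Phi$ and a level $\kappa$, the set of \emph{plausible targets} is
\[
\mathcal Q_\kappa=\{q':q'_{\rm x}=q_{\rm x}\text{ and }\Phi_{q'}(f)\le\kappa\text{ for some }f\in\Hc\}.
\]
The \emph{minimax risk} is $\risk^\star_\kappa=\inf_h\sup_{q'\in\mathcal Q_\kappa}\risk_{q'}(h)$, where $h$ ranges over all measurable maps $\R^d\to\Y$.
\end{definition}

No method can guarantee an expected risk below $\risk_\kappa^\star$, even if it knows $p$ and $q_{\rm x}$ exactly and has unlimited time. Indeed, its output has the same law for all $q'\in\mathcal Q_\kappa$, and its expected risk is the risk of its mean output. The next theorem nearly matches this limit on each instance.

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{as:model} hold. Fix a criterion $\Phi$ and $\alpha>0$, and suppose $\mathcal Q_\kappa\ne\emptyset$.
\begin{enumerate}
\item[(a)] For any criterion $\mathcal S$, one can certifiably compute $\hat h\in\Hc$ and a number $\hat u$ with
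\[
\sup_{q'\in\mathcal Q_\kappa}\mathcal S_{q'}(\hat h)\ \le\ \hat u\ \le\ \inf_{h\in\Hc}\ \sup_{q'\in\mathcal Q_{\kappa+\alpha}}\mathcal S_{q'}(h)+\alpha .
\]
\item[(b)] One can certifiably compute a classifier $\hat h$, not necessarily in $\Hc$, and a number $\hat u$ with
\[
\sup_{q'\in\mathcal Q_\kappa}\risk_{q'}(\hat h)\ \le\ \hat u\ \le\ \risk^\star_{\kappa+\alpha}+\alpha .
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
The opponent picks a labeling and a model $f$ that shows it to be plausible. The labeling can be taken to depend only on $(h(x),f(x))$, through one of finitely many Lipschitz rules. This gives a game with two rounds. For (b), a regret argument shows that a larger class of the same form as $\Hc$ contains a nearly minimax classifier.
\end{proof}

If $\hat u$ is small, adaptation has succeeded for every target that satisfies the assumption. If $\hat u$ is large, every method fails on some target that satisfies it at level $\kappa+\alpha$.

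\subsection{Oracle Bound and Wide Networks}

Part (a) with $\mathcal S=\mathcal J$ and \eqref{eq:three} give the following.

\begin{corollary}\label{cor:oracle}
Under the conditions of Theorem~\ref{thm:minimax}, one can certifiably compute $\hat h\in\Hc$ with
\[
\sup_{q'\in\mathcal Q_\kappa}\mathcal U_{q'}(\hat h)\le3\inf_{h\in\Hc}\ \sup_{q'\in\mathcal Q_{\kappa+\alpha}}\mathcal U_{q'}(h)+3\alpha .
\]
\end{corollary}

On regular inputs, a bound on the weights of the first two layers can replace the bound on the width.

\begin{corollary}\label{cor:wide}
Let $\Hc$ consist of the networks $x\mapsto g(W_2\relu(W_1x))$ with hidden layers of arbitrary size, where $|W_1|,|W_2|\le L$ and $g$ ranges over a fixed family of $L$-Lipschitz maps into $\Y$. If $p_{\rm x}$ and $q_{\rm x}$ are $k$-regular, the guarantees of Theorems~\ref{thm:game} and~\ref{thm:minimax} can be achieved with probability $0.9$, using $d^{O(1)}$ samples and time.
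\end{corollary}

\section{Analysis of the Games}\label{sec:analysis}

We give target points the dummy label $0$ and work with one law $\D$ on $\R^d\times\{0,\dots,K\}$. Let $\Dh$ be the empirical law of $n$ samples. For $V\in\ball^t$, let $\D_V$ and $\Dh_V$ be the corresponding laws of $(Vx,y)$. For a single minimization, it would be enough to list one $V$ for each approximate value of $\D_V$. In a game this is not enough.

\paragraph{Example.} Let $p_{\rm x}=N(0,I_3)$ and $q_{\rm x}=N(0,\mathrm{diag}(1,\frac12,\frac32))$. The features $x_1$ and $(x_2+x_3)/\sqrt2$ are standard normal in both domains. Yet an opponent can tell them apart. The covariance of the second with $(x_3-x_2)/\sqrt2$ changes from $0$ to $\frac12$ between the domains, while no covariance with $x_1$ changes. A representative of a move must therefore also reproduce all possible replies to it.

\subsection{Describing the Data}

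We identify a homogeneous polynomial $P$ of degree $j$ on $\R^d$ with the symmetric tensor for which $P(v)=\ip{P}{v^{\otimes j}}$. Symmetrization is an orthogonal projection, so $|PP'|\le|P||P'|$. Let $P[w]$ be the contraction of one index with a vector $w$, and $P[A]$ the contraction of two indices with a matrix $A$.

\begin{definition}
A homogeneous polynomial $P$ of degree $j\ge1$ is \emph{$\Gamma$-tame} if $|P[w]|\le\Gamma|w|$ for all $w$ and, in case $j\ge3$, also $|P[A]|\le\Gamma|A|$ for all $A$. A polynomial is $\Gamma$-tame if its constant term has absolute value at most $\Gamma$ and its other homogeneous parts are $\Gamma$-tame.
\end{definition}

Tameness is checked by computing singular values. Every homogeneous $P$ is $|P|$-tame, but $\sum_iv_i^4$ is $1$-tame although its norm is $\sqrt d$.

\begin{lemma}\label{lem:describe}
Fix $k$, $m$ and $\xi\in(0,1)$. There are $\Gamma=O(1)$ and a polynomial-time algorithm that, given $\Dh$, either rejects or returns a measure $\nu\le\Dh$ of mass at least $1-k\xi$ and $\Gamma$-tame polynomials $\hat\Lambda^{(i)},\chi^{(i,y)}$ of degree at most $m$, such that for every label $y$
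\begin{equation}\label{eq:describe}
\int\mathbf 1[y'=y]\,e^{v\cdot x}\dd\nu(x,y')=\sum_{i=1}^k e^{\hat\Lambda^{(i)}(v)}\chi^{(i,y)}(v)\qquad\text{up to degree $m$ in $v$.}
\end{equation}
If $\D_{\rm x}$ is $k$-regular and $n\ge d^{C}$ for a suitable $C=O(1)$, it rejects with probability at most $0.01$.
\end{lemma}
\begin{proof}[Proof Sketch]
The cumulants of a simple measure are tame. We list-decode them one degree at a time, up to an error of bounded norm, treating the other components as outliers. The factors $\chi^{(i,y)}$ absorb these errors and the labels.
\end{proof}

\subsection{Mirror Images}

Let $\mathcal P$ be a family of $O(1)$ homogeneous $1$-tame polynomials with degrees in $\{1,\dots,m\}$. Suppose that it has $M\ge1$ quadratic members, and let $Q_1,\dots,Q_M$ be their matrices divided by $2M$. For a finite word $\omega$ over $\{1,\dots,M\}$, let $Q_\omega$ be the corresponding product, with $Q_\emptyset=I$. Then $\sum_\omega\|Q_\omega\|\le2$. The remaining members define a seminorm
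\[
\|w\|_*=\max_{P\in\mathcal P,\ \deg P\ne2}\|P[w]\|\ \le\ |w| .
\]
Here $P[w]$ is a scalar if $\deg P=1$, and is read as a $d\times d^{j-2}$ matrix if $\deg P=j\ge3$.

\begin{definition}
For $V,V'\in\ball^t$ with rows $v_i,v_i'$, put $a_i=(v_i+v'_i)/2$ and $b_i=(v_i-v'_i)/2$. Their \emph{mirror defect} is
\[
\Delta(V,V')=\sup_{\omega,i,j}\ \max\big\{\|Q_\omega b_j\|_*,\ |\ip{a_i}{Q_\omega b_j}|\big\}.
\]
\end{definition}

If $\Delta(V,V')=0$, the reflection that negates the span of the vectors $Q_\omega b_j$ exchanges $V$ with $V'$ and preserves every $P\in\mathcal P$. The next two lemmas make this symmetry robust, with constants that do not depend on $d$.

\begin{lemma}\label{lem:agree}
For $P\in\mathcal P$ and $\|\theta\|_1\le1$, we have $|P(V^\top\theta)-P(V'^\top\theta)|=O(\Delta(V,V'))$.
\end{lemma}

\begin{lemma}\label{lem:extend}
Let $\delta\in(0,1)$, and let $V,V'\in\ball^t$ satisfy $\Delta(V,V')\le e^{-r/\delta^2}/(2t)$. For every $U\in\ball^r$ there is $U'\in\ball^r$ with $\Delta\big((V,U),(V',U')\big)\le\delta$.
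\end{lemma}
\begin{proof}[Proof Sketch]
We fit the rows of $U$ to the vectors $Q_\omega b_j$ by ridge regression and negate the fitted part. Averaging over scales gives a ridge parameter at which the residual is almost orthogonal to all relevant vectors.
\end{proof}

Thus any reply to a move can be copied against its mirror image. The third lemma says that a short list contains a mirror image of every move.

\begin{lemma}\label{lem:list}
Fix $t_0$, $r$ and $\delta\in(0,1)$. After a randomized polynomial-time preprocessing of $\mathcal P$, which succeeds with probability $0.99$, the following holds. Given any $V\in\ball^t$ with $0\le t\le t_0$, one can compute in time $d^{O(1)}$ a list $\mathcal N(V)\subset\ball^r$ such that every $U\in\ball^r$ has some $U'\in\mathcal N(V)$ with $\Delta\big((V,U),(V,U')\big)\le\delta$.
\end{lemma}
\begin{proof}[Proof Sketch]
We split $U$ into a part that lies in one of polynomially many subspaces of dimension $O(\log d)$, and a remainder that only the quadratic forms can detect. A Gaussian vector in the same subspace imitates the remainder. A net of such a subspace has polynomial size.
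\end{proof}

\subsection{The Game Tree}

In a \emph{projection game}, move $s\in\{1,\dots,T\}$ consists of a matrix $U_s\in\ball^r$ and a symbol from a finite set. Each move is assigned in advance to the minimizer or the maximizer. For each sequence of symbols, the payoff is a $1$-Lipschitz function of $\D_V$, where $V=(U_1,\dots,U_T)$. A \emph{tree} of depth $T$ assigns to each of its nodes $(U_1,\dots,U_{s-1})$ a finite set of choices for $U_s$. The \emph{tree game} allows only these matrices, and uses $\Dh_V$ in place of $\D_V$.

\begin{theorem}\label{thm:tree}
Fix $k,r,T$ and $\alpha>0$. There are $R=O(1)$ and an algorithm that uses $d^{O(1)}$ samples from an arbitrary $\D$ and $d^{O(1)}$ time, and either rejects or returns a tree. With probability at least $0.9$, it does not reject if $\D_{\rm x}$ is $k$-regular, and whenever it does not reject:
\begin{enumerate}
\item[(i)] $\W(\Dh_V,\D_V)\le\alpha$ and $\D(|Vx|>R)\le\alpha$ for all $V\in\ball^{rT}$;
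\item[(ii)] for every projection game and every position of the tree game, the values of the two games from that position differ by at most $\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
By Lemmas~\ref{lem:describe} and~\ref{lem:agree}, mirror images have close moments, hence close laws and payoffs. Lemma~\ref{lem:extend} carries this backward from payoffs to values. By Lemma~\ref{lem:list}, neither player loses much by keeping to the lists.
\end{proof}

The tree does not depend on the game, so one tree serves all objectives with the given parameters.

\section{Conclusion}

Entanglement cannot be observed, but its worst-case effect on the target risk can be computed and minimized. For norm-bounded networks on regular inputs, the best guarantee that the data and the assumptions permit is available in polynomial time at every fixed accuracy. The same holds for adversarial objectives with any fixed number of rounds. The main limitation is the exponent. We have not made it explicit, and our proof loses one exponential for each alternation. It remains open to find the true dependence on the accuracy, and to treat wide layers that are bounded only in operator norm.

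\begin{thebibliography}{99}\small
\bibitem[Barron(1993)]{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem[Ben-David et al.(2010)]{bendavid} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 2010.
\bibitem[Bizeul et al.(2026)]{bkl} P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Brand\~ao and Harrow(2015)]{bh} F. Brand\~ao, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
\bibitem[Chandrasekaran et al.(2024)]{chandra} G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. \emph{NeurIPS}, 2024.
\bibitem[Charikar et al.(2017)]{csv} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
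\bibitem[Chuang et al.(2020)]{chuang} C.-Y. Chuang, A. Torralba, S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. \emph{ICML}, 2020.
\bibitem[Courty et al.(2017)]{courty} N. Courty, R. Flamary, A. Habrard, A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. \emph{NeurIPS}, 2017.
\bibitem[Diakonikolas et al.(2021a)]{dkklt} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. List-decodable mean estimation in nearly-PCA time. \emph{NeurIPS}, 2021.
\bibitem[Diakonikolas et al.(2021b)]{dkktz} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}, 2021.
\bibitem[Diakonikolas et al.(2026)]{dkm} I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
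\bibitem[Ehrenfeucht(1961)]{ehr} A. Ehrenfeucht. An application of games to the completeness problem for formalized theories. \emph{Fund. Math.}, 1961.
\bibitem[Frieze and Kannan(1999)]{fk} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem[Galanti et al.(2018)]{galanti} T. Galanti, S. Benaim, L. Wolf. Risk bounds for unsupervised cross-domain mapping with IPMs. arXiv:1807.08501.
\bibitem[Ganin et al.(2016)]{ganin} Y. Ganin et al. Domain-adversarial training of neural networks. \emph{JMLR}, 2016.
\bibitem[Gromov and Milman(1983)]{gm} M. Gromov, V. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
\bibitem[Guruswami and Raghavendra(2009)]{gr} V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.}, 2009.
\bibitem[Klivans et al.(2024)]{klivans} A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. \emph{COLT}, 2024.
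\bibitem[Ko\c{c} et al.(2025)]{koc} O. Ko\c{c}, A. Soen, C.-K. Chiang, M. Sugiyama. Domain adaptation and entanglement: an optimal transport perspective. \emph{AISTATS}, 2025.
\bibitem[Kothari and Steinhardt(2017)]{ks} P. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Li and Liu(2021)]{liuli} J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. arXiv:2112.00706.
\bibitem[Li and Poon(2009)]{lipoon} C.-K. Li, Y.-T. Poon. The joint essential numerical range of operators: convexity and related results. \emph{Studia Math.}, 2009.
\bibitem[Ma et al.(2016)]{mss} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem[Mansour et al.(2009)]{mansour} Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. \emph{COLT}, 2009.
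\bibitem[Stavropoulos(2026)]{stavro} K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.
\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[Zhang et al.(2019)]{zhang} Y. Zhang, T. Liu, M. Long, M. Jordan. Bridging theory and algorithm for domain adaptation. \emph{ICML}, 2019.
\bibitem[Zhao et al.(2019)]{zhao} H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. \emph{ICML}, 2019.
\bibitem[Zheng(2026)]{zheng} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
\bibitem[Zinkevich(2003)]{zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section*{Appendix}

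\section{Auxiliary Lemmas}

\paragraph{Notation.} A subscript $j$ on a power series in $v$ denotes its homogeneous part of degree $j$. We use the following consequence of the Poincar\'e inequality \citep{gm}: there is an absolute constant $C_0\ge1$ such that every simple $\mu$ satisfies
\begin{equation}\label{eq:tails}
\E_\mu|u\cdot x|^j\le C_0^j\,j!\qquad(u\in\ball,\ j\ge1).
\end{equation}

\begin{lemma}\label{lem:appell}
Let $\mu$ be simple. Put $\Lambda(v)=\log\E_\mu e^{v\cdot x}$, and let $A_j(x)$ be the part of degree $j$ of $e^{v\cdot x-\Lambda(v)}$. Then $\E_\mu\ip{B}{A_j(x)}^2\le|B|^2$ for every symmetric tensor $B$ of order $j$, and every $\Lambda_j$ is $1$-tame.
\end{lemma}
\begin{proof}
We have $A_0=1$, and $\E A_j=0$ for $j\ge1$. Differentiating $e^{v\cdot x-\Lambda(v)}$ in $x_i$ multiplies it by $v_i$, so $\partial_i\ip{B}{A_j}=\ip{B[e_i]}{A_{j-1}}$. The Poincar\'e inequality and induction give
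\[
\E\ip{B}{A_j}^2\le\sum_i|B[e_i]|^2=|B|^2 .
\]
By Cauchy--Schwarz, it follows that $|\E[FA_j]|^2\le\Var F$ for every $F\in L^2(\mu)$ and $j\ge1$.

Take the part of degree $j-1$ in the identity $\E[(w\cdot x)e^{v\cdot x-\Lambda}]=w\cdot\nabla\Lambda$. It reads $j\Lambda_j[w]=\E[(w\cdot x)A_{j-1}]$. So the linear map $L_j:w\mapsto j\Lambda_j[w]$ has norm at most $1$. For $j=1$ this uses $|\E x|\le1$.

Now let $H$ be a symmetric matrix and $j\ge3$. The part of degree $j-2$ in the identity $\E[x^\top Hx\,e^{v\cdot x-\Lambda}]=\ip{H}{\nabla^2\Lambda}+\nabla\Lambda^\top H\nabla\Lambda$ reads
\[
j(j-1)\Lambda_j[H]=\E[x^\top Hx\,A_{j-2}]-\sum_{l=1}^{j-1}\nabla\Lambda_l^\top H\nabla\Lambda_{j-l}.
\]
Each summand is the symmetrization of $L_lHL_{j-l}^\top$, so its norm is at most $|H|$. Since $\E xx^\top\preceq2I$, we have $\Var(x^\top Hx)\le4\E|Hx|^2\le8|H|^2$. Therefore $|\Lambda_j[H]|\le\frac{\sqrt8+j-1}{j(j-1)}|H|\le|H|$. Antisymmetric matrices contract to zero, so the bound holds for all matrices.
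\end{proof}

\begin{lemma}\label{lem:filter}
Let $\nu_0$ be a measure of mass at most $1$ on $n$ points, and let $a$ map these points to a Euclidean space. Given $\sigma>0$ and $\xi\in(0,1)$, each of the following can be computed in polynomial time.
\begin{enumerate}
\item[(a)] A measure $\nu\le\nu_0$ with $\int aa^\top\dd\nu\preceq(\sigma^2/\xi)I$, such that $(\nu_0-\nu)(S)\le\xi$ for every set $S$ with $\int_Saa^\top\dd\nu_0\preceq\sigma^2I$.
\item[(b)] A list of $n$ vectors that comes within $5\sigma/\xi$ of every $c$ for which some set $S$ satisfies $\nu_0(S)\ge\xi$ and $\int_S(a-c)(a-c)^\top\dd\nu_0\preceq\sigma^2I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start from $\nu=\nu_0$. In each round, choose a score $\tau\ge0$ and multiply $\nu$ by $1-\tau/\max\tau$, where the maximum is over the support of $\nu$. Each round deletes a point, so there are at most $n$ rounds. If $\int_S\tau\dd\nu\le\theta\int\tau\dd\nu$ in every round, then $S$ loses mass at most $\theta$ in total. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the current matrix $\int aa^\top\dd\nu$, padded with zeros, and let $w_1,w_2,\dots$ be orthonormal eigenvectors.

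(a) While $\lambda_1>\sigma^2/\xi$, use $\tau=(w_1\cdot a)^2$. Then we may take $\theta=\xi$.

(b) Let $l=\lceil4/\xi\rceil$. While $\lambda_l>4\sigma^2/\xi$, let $H$ have the rows $w_i/\sqrt{\lambda_i}$ for $i\le l$, and use $\tau=|Ha|^2$. Then $\int\tau\dd\nu=l$. The matrix $\int_S(Ha)(Ha)^\top\dd\nu$ is at most $I$. On unit vectors orthogonal to $Hc$, its quadratic form is at most $\sigma^2\|H\|^2\le\xi/4$. Its trace is therefore at most $1+l\xi/4\le l\xi/2$. So we may take $\theta=\xi/2$, and at the end $\nu(S)\ge\xi/2$.

Let $\Pi$ project onto the top $l$ eigenvectors at the end, or onto the whole space if its dimension is smaller. Output the $n$ vectors $\Pi a$. For a unit vector $w\in\ker\Pi$, the triangle inequality in $L^2(\nu|_S)$ gives $|w\cdot c|\sqrt{\xi/2}\le2\sigma/\sqrt\xi+\sigma$. Hence $|c-\Pi c|^2\le18\sigma^2/\xi^2$. Also, some point of $S$ has $|\Pi(a-c)|^2\le l\sigma^2/\xi\le5\sigma^2/\xi^2$. Adding the two bounds proves (b).
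\end{proof}

\begin{lemma}\label{lem:norming}
If $g$ is a centered Gaussian vector with covariance at most $\sigma^2I$, then $\E\|g\|_*=O(\sigma\sqrt{\log d})$. Moreover, for fixed $\eta\in(0,1)$, one can compute in time $d^{O(1)}$ a set $\mathcal Z\subset\ball$ such that, with probability $0.99$,
\[
\|w\|_*\le\max_{z\in\mathcal Z}|\ip zw|+6\eta\qquad\text{for all }w\in\ball .
\]
\end{lemma}
\begin{proof}
By scaling and Jensen's inequality, it suffices to treat a standard Gaussian $g$. Linear members of $\mathcal P$ contribute $O(1)$. For $P$ of degree $j\ge3$, write $P[g]=\sum_ig_iP_i$ with $d\times d^{j-2}$ matrices $P_i$. The two tameness conditions say that $\|\sum_iP_iP_i^\top\|\le1$ and $\|\sum_iP_i^\top P_i\|\le1$. Under these conditions, \citet[Theorem~4.1.1]{tropp} gives $\E\|P[g]\|\le\sqrt{2\log(d+d^{j-2})}$. Summing over $\mathcal P$ proves the first claim.

For the second claim we follow the Gaussian proof of the dual Sudakov inequality \citep{lt}. Choose $\sigma$ with $\sigma^{-2}=O(\log d)$ such that $g\sim N(0,\sigma^2I)$ has $\E\|g\|_*\le\eta/2$. For $w\in\ball$, a change of variables and symmetry give
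\[
\Pr(\|g-w\|_*\le\eta)=e^{-|w|^2/(2\sigma^2)}\,\E\big[\mathbf 1[\|g\|_*\le\eta]\cosh(w\cdot g/\sigma^2)\big]\ge\tfrac12e^{-1/(2\sigma^2)}=:\rho .
\]
Here $1/\rho=d^{O(1)}$. Take a maximal subset of $\ball$ whose pairwise $\|\cdot\|_*$-distances exceed $2\eta$. The $\eta$-balls around its points are disjoint, so it has at most $1/\rho$ points. With probability $0.99$, a sample of $\lceil\rho^{-1}\log(100/\rho)\rceil$ draws meets all of these balls. Then every $w\in\ball$ is within $3\eta$ of a draw.

For each draw $g$, take the $P$ that attains $\|g\|_*$. The top singular vectors of $P[g]$ define a vector $z_g$ with $\ip{z_g}{g}=\|g\|_*$ and $|\ip{z_g}{\cdot}|\le\|\cdot\|_*$. In particular $z_g\in\ball$. Let $\mathcal Z$ be the set of these vectors. If $\|w-g\|_*\le3\eta$, then $\ip{z_g}{w}\ge\|g\|_*-3\eta\ge\|w\|_*-6\eta$.
\end{proof}

\begin{lemma}\label{lem:moments}
For all $t,\beta,\alpha$ there are an even $m\ge2$ and $\zeta>0$ with the following property. Let $\lambda,\lambda'$ be measures on $\R^t$ of mass at most $1$. Suppose that under both, every coordinate has $j$-th moment at most $\beta^jj!$ for all even $j\le m$. Suppose also that their mixed moments of degrees $0,\dots,m$ differ by at most $\zeta$. Then $|\int\phi\dd(\lambda-\lambda')|\le\alpha$ for all $1$-Lipschitz $\phi:\R^t\to[0,1]$.
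\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $m\to\infty$ and $\zeta\to0$. They are tight, so a subsequence of pairs converges weakly. Each monomial is eventually uniformly integrable, so the two limits have equal moments. They also have an exponential moment, and hence they coincide. For finite measures, weak convergence implies convergence in the bounded Lipschitz metric. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:relabel}
For every $\eta>0$ there is a finite set $\mathcal K$ of Lipschitz maps $\pi:\Y^2\to\Y$ with the following property. For every law of a point $s\in\Y^2$ and a label $y$, there is $\pi\in\mathcal K$ such that redrawing the label from $\pi(s)$ moves the law by at most $\eta$ in $\W$.
\end{lemma}
\begin{proof}
Fix a finite Lipschitz partition of unity $(\psi_c)$ on $\Y^2$ whose supports have diameter at most $\eta/2$. Given $(s,y)$, draw $c$ with probability $\psi_c(s)$. Let $\pi_c$ be the law of $y$ given $c$, and put $\pi=\sum_c\psi_c\pi_c$. Conditionally on $c$, let $(s',y')$ be an independent copy of $(s,y)$. Then $(s',y')$ has the original law, $(s,y')$ has the redrawn law, and $|s-s'|\le\eta/2$. Finally, round each $\pi_c$ to a fixed finite $\eta/2$-net of $\Y$ in total variation.
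\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:describe}}

\begin{proof}
The algorithm produces polynomially many candidates, all of which satisfy \eqref{eq:describe}. It checks the mass and the tameness of each, and rejects if none passes. So it suffices to describe the candidates and to show that one passes when $\D_{\rm x}\le\sum_i\mu_i$ with simple $\mu_i$.

\emph{Hidden components.} Write $\D_{\rm x}=\sum_i\mu_i'$ with $\mu'_i\le\mu_i$. We may regard each sample as carrying a hidden index $i$, and this partitions the sample into sets $S_1,\dots,S_k$. Fix $i$, and let $\Lambda$ and $A_j$ be as in Lemma~\ref{lem:appell} for $\mu_i$. The matrix $\int_{S_i}A_jA_j^\top\dd\Dh$ is an average of $n$ independent terms, and its mean is at most $I$. By \eqref{eq:tails} and $|\Lambda_l|\le\sqrt d$, we have $\E_{\mu_i}|A_j|^4=d^{O(1)}$. For $n\ge d^C$, Chebyshev's inequality shows that with probability $0.99$
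\begin{equation}\label{eq:emp}
\int_{S_i}A_jA_j^\top\dd\Dh\preceq2I\qquad\text{for all }i\le k,\ 0\le j\le m .
\end{equation}
Assume this event.

\emph{Cumulants.} Suppose $\Dh(S_i)\ge\xi$. We build $\hat\Lambda=\sum_{j=1}^m\hat\Lambda_j$ one degree at a time. Assume $|\hat\Lambda_l-\Lambda_l|=O(1)$ for all $l<j$. Let $a(x)$ be the part of degree $j$ of $\exp(v\cdot x-\sum_{l<j}\hat\Lambda_l(v))$, which the algorithm can compute. With $\rho=\exp(\Lambda-\sum_{l<j}\hat\Lambda_l)$, we have
\[
a(x)=\rho_j+\sum_{l=1}^jA_l(x)\rho_{j-l}.
\]
Since the norm is submultiplicative, $|\rho_l|=O(1)$ for $l<j$, and $|\rho_j-\Lambda_j|=O(1)$. Multiplication by $\rho_{j-l}$ is a linear map of norm $O(1)$. So \eqref{eq:emp} gives $\int_{S_i}(a-\rho_j)(a-\rho_j)^\top\dd\Dh\preceq\sigma^2I$ for a known $\sigma=O(1)$. Lemma~\ref{lem:filter}(b) yields $n$ choices of $\hat\Lambda_j$, one of which has $|\hat\Lambda_j-\Lambda_j|=O(1)$.

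Branching over all choices gives a list of $n^m$ polynomials, to which we add $0$. The list does not depend on $i$. For each $i$ with $\Dh(S_i)\ge\xi$, it contains a \emph{correct} polynomial, whose parts are within $O(1)$ of $\Lambda_1,\dots,\Lambda_m$. A correct polynomial is $O(1)$-tame by Lemma~\ref{lem:appell}. For the other $i$, we call $0$ correct.

\emph{Weights.} Try every tuple $(\hat\Lambda^{(1)},\dots,\hat\Lambda^{(k)})$ from the list. Let $a^{(i)}(x)$ be the Taylor polynomial of degree $m$ of $e^{v\cdot x-\hat\Lambda^{(i)}(v)}$, viewed in the direct sum of the tensor spaces. If $\hat\Lambda^{(i)}$ is correct and $\Dh(S_i)\ge\xi$, then all parts of $e^{\Lambda-\hat\Lambda^{(i)}}$ up to degree $m$ have norm $O(1)$. As above, $\int_{S_i}a^{(i)}a^{(i)\top}\dd\Dh\preceq\sigma^2I$ for a known $\sigma=O(1)$.

For $i=1,\dots,k$ in turn, apply Lemma~\ref{lem:filter}(a) with this $\sigma$ to $a^{(i)}$ and $\Dh-\nu_1-\dots-\nu_{i-1}$, and call the result $\nu_i$. Put
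\[
\nu=\sum_i\nu_i,\qquad\chi^{(i,y)}=\int\mathbf 1[y'=y]\,a^{(i)}(x)\dd\nu_i(x,y').
\]
Then \eqref{eq:describe} holds by construction, and $|\chi^{(i,y)}|\le\sigma/\sqrt\xi$ by Cauchy--Schwarz. For a correct tuple, $(\Dh-\nu)(S_i)\le\xi$ for every $i$. This follows from Lemma~\ref{lem:filter}(a) if $\Dh(S_i)\ge\xi$, and is trivial otherwise. Hence that tuple passes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:agree}}

\begin{proof}
Write $v=V^\top\theta=a+b$ and $v'=V'^\top\theta=a-b$. Both lie in $\ball$. With $\Delta=\Delta(V,V')$, we have $\|b\|_*\le\Delta$ and $|\ip a{Q_lb}|\le\Delta$. If $P$ has matrix $2MQ_l$, then $P(v)-P(v')=8M\ip{a}{Q_lb}$. If $P$ has degree $j\ne2$, then
\[
|P(v)-P(v')|=\Big|\sum_{l=0}^{j-1}\ip{P[2b]}{v^{\otimes l}\otimes v'^{\otimes(j-1-l)}}\Big|\le2j\|b\|_*.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extend}}

\begin{proof}
Let $\delta'=e^{-r/\delta^2}/(2t)\le\delta$, and let $a_i,b_j$ be the half-sums and half-differences of $V$ and $V'$. Let $B:\ell^2\to\R^d$ be the operator whose columns, indexed by the pairs $(\omega,j)$, are $Q_\omega b_j$. It is bounded because $\sum_\omega\|Q_\omega\|\le2$. We have $Q_\omega B=BS_\omega$, where $S_\omega$ is the isometry of $\ell^2$ that prepends $\omega$ to the word in the index.

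For $\lambda>0$ and each row $u_l$ of $U$, put
\[
y_l=B^\top(\lambda I+BB^\top)^{-1}u_l,\qquad z_l=\lambda(\lambda I+BB^\top)^{-1}u_l,\qquad u_l'=z_l-By_l .
\]
Then $u_l=z_l+By_l$ and $B^\top z_l=\lambda y_l$. Also $|u'_l|\le|u_l|$, since $|\lambda-s|\le\lambda+s$ for every eigenvalue $s$ of $BB^\top$.

Diagonalizing $BB^\top$ and using $\int_0^\infty s(\lambda+s)^{-2}\dd\lambda\le1$ gives $\int_0^\infty\sum_l|y_l|^2\dd\lambda\le r$. The function $\delta^2/\lambda$ has integral $r$ over $[e^{-r/\delta^2},1]$. So we can fix $\lambda$ in this interval with
\[
\lambda\sum_l|y_l|^2\le\delta^2 .
\]
The new half-sums are the $z_l$, and the new half-differences are the $By_l$. The terms of the defect that involve a new half-sum satisfy
\[
|\ip{z_l}{Q_\omega b_j}|\le|B^\top z_l|=\lambda|y_l|\le\delta,\qquad
|\ip{z_l}{Q_\omega By_{l'}}|=\lambda|\ip{y_l}{S_\omega y_{l'}}|\le\delta^2 .
\]
For the other terms, let $[\,\cdot\,]$ be either $\|\cdot\|_*$ or one of the seminorms $|\ip{a_i}{\cdot}|$. Then $[Q_\omega b_j]\le\min\{\delta',\|Q_\omega\|\}$, so $\sum_{\omega,j}[Q_\omega b_j]^2\le2t\delta'\le\lambda$. By Cauchy--Schwarz,
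\[
[Q_\omega By_l]=[BS_\omega y_l]\le\sqrt\lambda\,|y_l|\le\delta .
\]
Thus every term of $\Delta((V,U),(V',U'))$ is at most $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}

\begin{proof}
Let $\Omega$ be the set of words of length at most $\log_2(1/\delta)$. Longer words have $\|Q_\omega\|\le\delta$ and can be ignored. The set $\{Q_\omega:\omega\in\Omega\}$ contains $I$ and is closed under transposition. Let $\eta>0$ be a small constant, to be chosen last. In this proof, the constants in $O(\cdot)$ do not depend on $\eta$.

The preprocessing computes the set $\mathcal Z$ of Lemma~\ref{lem:norming}. Put $N=\lceil\eta^{-2}\log d\rceil$. If $N\ge rd$, then $d$ is bounded and a fine net of $\ball^r$ suffices. So assume $N<rd$.

\emph{The list.} For $e=(e_1,\dots,e_r)\in\R^{rd}$, define
\[
G(e)=\big(\ip{e_i}{Q_\omega e_j}\big)_{i,j\le r,\ \omega\in\Omega}\in\R^{r^2|\Omega|}.
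\]
Let $\Theta$ be a finite $\eta$-net of the unit sphere of this space. For $\theta\in\Theta$, let $\Pi_\theta$ project onto $N$ orthonormal eigenvectors of the quadratic form $e\mapsto\theta\cdot G(e)$ with the largest eigenvalues. Let $E_0\subset\R^d$ be spanned by the rows of $V$ and the $r$ blocks of all these eigenvectors. For a sequence $z_0,z_1,\ldots$ in $\mathcal Z$, define increasing subspaces by
\[
E_{s+1}=\sum_{\omega\in\Omega}Q_\omega(E_s+\R z_s).
\]
The list is the union of $\eta$-nets of $(E_s\cap\ball)^r$, over all $s\le r/\eta^2$ and all $(z_0,\dots,z_{s-1})$. For fixed $\eta$ there are polynomially many subspaces, and the dimension of each is at most a constant times $\log d$. A grid of mesh $\eta/\sqrt D$ has at most $(C/\eta)^D$ points in the unit ball of $\R^D$, for an absolute $C$. So the list can be computed in polynomial time.

\emph{Choosing the subspace.} Fix $U\in\ball^r$. Given $E_s$, write each row as $u_i=c_i+e_i$ with $c_i\in E_s$ and $e_i\perp E_s$. Choose $z_s\in\mathcal Z$ to maximize $\max_{i,\,\omega\in\Omega}|\ip{z_s}{Q_\omega e_i}|$. For each $i$, the projections of $e_i$ onto $E_{s+1}$ at different steps $s$ are orthogonal components of $u_i$. Their squared norms, summed over $i$ and $s$, are therefore at most $r$. So at some step $s\le r/\eta^2$, all $r$ projections have norm at most $\eta$. Fix this $s$. For $w\in E_s+\R z_s$ and $\omega\in\Omega$, we have $Q_\omega^\top w\in E_{s+1}$. Hence
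\begin{equation}\label{eq:resid}
|\ip{w}{Q_\omega e_i}|\le\eta|w|,\qquad\|Q_\omega e_i\|_*\le7\eta .
\end{equation}
The second bound follows from the first, the choice of $z_s$, and Lemma~\ref{lem:norming}.

\emph{Imitating the remainder.} For a covariance matrix $\Sigma$ on $\R^{rd}$, let $\bar G(\Sigma)$ be the mean of $G$ under $N(0,\Sigma)$. It is linear in $\Sigma$. Put $\Sigma_\theta=|e|^2\Pi_\theta/N$. Since $\Pi_\theta e=0$, the Rayleigh quotient of $e$ is at most each of the top $N$ eigenvalues. Thus
\[
\theta\cdot G(e)\le\theta\cdot\bar G(\Sigma_\theta)\qquad(\theta\in\Theta).
\]
The vectors $G(e)$ and $\bar G(\Sigma_\theta)$ have norm $O(1)$, and $\Theta$ is an $\eta$-net. So no unit vector separates $G(e)$ from all the $\bar G(\Sigma_\theta)$ by more than $O(\eta)$. Consequently, some convex combination $\Sigma$ of the $\Sigma_\theta$ has $|\bar G(\Sigma)-G(e)|=O(\eta)$. It satisfies $\|\Sigma\|\le r/N$ and $\operatorname{tr}\Sigma\le r$, and its range lies in $E_0^r$.

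Draw $e'\sim N(0,\Sigma)$. Each entry of $G(e')$ has variance at most $2\|\Sigma\|\operatorname{tr}\Sigma=O(\eta^2)$. For fixed $w\in\ball$, we have $\E\ip w{Q_\omega e'_i}^2\le r/N=O(\eta^2)$. Lemma~\ref{lem:norming} gives $\E\|Q_\omega e_i'\|_*=O(\sqrt{\log d/N})=O(\eta)$. Adding $O(1)$ such quantities, we find one outcome $e'\in E_0^r$ with
\begin{equation}\label{eq:imitate}
|G(e')-G(e)|=O(\eta),\qquad\|Q_\omega e'_i\|_*=O(\eta),\qquad|\ip w{Q_\omega e_i'}|=O(\eta)
\end{equation}
for all $i$, all $\omega\in\Omega$, and all $w$ among $c_1,\dots,c_r$ and the rows of $V$.

\emph{The defect.} Put $u_i'=c_i+e'_i\in E_s$. By \eqref{eq:imitate} with the empty word, $|e_i'|^2=|e_i|^2+O(\eta)$ and $|u_i'|^2\le1+O(\eta)$. For the pair $(V,U),(V,U')$, the half-differences are $0$ and $(e_j-e_j')/2$. The half-sums are the rows of $V$ and the vectors $c_i+(e_i+e_i')/2$. We have
\[
\ip{e_i+e'_i}{Q_\omega(e_j-e'_j)}=\big(G(e)-G(e')\big)_{i,j,\omega}+\ip{e_i'}{Q_\omega e_j}-\ip{e_j'}{Q_\omega^\top e_i}=O(\eta),
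\]
where the last two terms are bounded by \eqref{eq:resid}, because $e'_i,e'_j\in E_s$. All other terms of the defect with $\omega\in\Omega$ are $O(\eta)$ directly by \eqref{eq:resid} and \eqref{eq:imitate}. Moving $U'$ to the nearest point of the net changes each term by $O(\eta)$. For small enough $\eta$, the defect is at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
We prove the claims with error $(2T+4)\alpha$ for $\alpha\in(0,1)$, which suffices after rescaling $\alpha$. Let $t=rT$ and $\beta=kC_0+2$. Take $m$ and $\zeta$ from Lemma~\ref{lem:moments} for accuracy $\alpha/(K+1)$.

\emph{The algorithm.} Run Lemma~\ref{lem:describe} with $\xi=\alpha/k$, and reject if it does. Let $\mathcal P$ consist of the parts of degrees $1,\dots,m$ of all $\hat\Lambda^{(i)}$ and $\chi^{(i,y)}$, divided by $\Gamma$.

Substitute $v=V^\top\theta$ in \eqref{eq:describe}, with $V\in\ball^t$ and $\|\theta\|_1\le1$. For $j\le m$, this expresses $\int\mathbf 1[y'=y](\theta\cdot Vx)^j\dd\nu$ as a polynomial in the numbers $P(V^\top\theta)\in[-1,1]$, $P\in\mathcal P$. Its degree and coefficients are $O(1)$. By Lemma~\ref{lem:agree}, the integral changes by $O(\Delta(V,V'))$ when $V$ is replaced by $V'$. All norms on polynomials of degree at most $m$ in $\theta\in\R^t$ are equivalent, so the same holds for each mixed moment of $Vx$.

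Fix a constant $\delta_T\in(0,1)$ such that, whenever $\Delta(V,V')\le\delta_T$, these moments differ by at most $\min\{\zeta,1/(K+1)\}$ for each label. This also covers matrices with fewer rows, since padding with zero rows does not change the defect. For $s=T-1,\dots,1$, put $\delta_s=e^{-r/\delta_{s+1}^2}/(2rs)\le\delta_{s+1}$. Build the tree in which the choices at a node $V$ are the list $\mathcal N(V)$ of Lemma~\ref{lem:list} with $\delta=\delta_1$. Finally, reject unless
\begin{equation}\label{eq:test}
\int(u\cdot x)^j\dd\nu\le\beta^jj!-1\qquad(j=2,4,\dots,m)
\end{equation}
for every row $u$ of every choice at the root.

\emph{Regular inputs are accepted.} Suppose that $\D_{\rm x}$ is $k$-regular. By \eqref{eq:tails} and Chebyshev's inequality, with probability $0.99$ the empirical moment tensors up to order $m$ are within $1$ of the true ones in norm. Since $\nu\le\Dh$, the left side of \eqref{eq:test} is then at most $kC_0^jj!+1\le\beta^jj!-1$.

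From now on, let $\D$ be arbitrary. Suppose that the algorithm accepts and that the preprocessing of Lemma~\ref{lem:list} has succeeded. Every matrix in $\ball^r$ is within defect $\delta_T$ of a choice at the root. So \eqref{eq:test} gives
\begin{equation}\label{eq:allu}
\int(u\cdot x)^j\dd\nu\le\beta^jj!\qquad\text{for all }u\in\ball\text{ and even }j\le m .
\end{equation}

\emph{Proof of (i).} By \eqref{eq:allu} with $j=2$, there is a fixed cube in $\R^t$ that contains $Vx$ with $\Dh$-probability at least $1-2\alpha$, for every $V$. Cut it into $O(1)$ boxes of diameter at most $\alpha$. Call a box together with a label a cell. The events that $(Vx,y)$ lies in a cell, over all $V$, form a class of VC dimension $O(d)$. With probability $0.99$, their probabilities under $\D$ and $\Dh$ are therefore uniformly within $\alpha$ divided by the number of cells. We can then couple mass $1-3\alpha$ of $\D_V$ and $\Dh_V$ inside common cells. Hence $\W(\Dh_V,\D_V)\le4\alpha$, and $Vx$ leaves the cube with $\D$-probability at most $3\alpha$.

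\emph{Proof of (ii).} Suppose $V,V'\in\ball^t$ have $\Delta(V,V')\le\delta_T$. By \eqref{eq:allu}, Lemma~\ref{lem:moments} applies to the images under $V$ and $V'$ of the part of $\nu$ with any one label. The measure $\Dh-\nu$ has mass at most $\alpha$. In the Kantorovich dual of $\W$, test functions can be taken with values in $[0,1]$. Summing over labels gives
\begin{equation}\label{eq:close}
\W(\Dh_V,\Dh_{V'})\le2\alpha .
\end{equation}

Fix a projection game. Consider the intermediate game that has unrestricted moves but uses $\Dh$. Let $F_s(V)$ be its value after $s$ moves, with the symbols played so far left implicit. We claim that, for $1\le s\le T$ and equal symbols,
\begin{equation}\label{eq:inv}
\Delta(V,V')\le\delta_s\quad\Longrightarrow\quad|F_s(V)-F_s(V')|\le2\alpha .
\end{equation}
For $s=T$ this is \eqref{eq:close}. For $s<T$, Lemma~\ref{lem:extend} matches each move $U$ after $V$ with a move $U'$ after $V'$ at defect at most $\delta_{s+1}$. We play the same symbol in both. By induction, the two values of $F_{s+1}$ differ by at most $2\alpha$. Since $\Delta$ is symmetric, moves after $V'$ can be matched in the same way. So the suprema differ by at most $2\alpha$, and so do the infima. This proves \eqref{eq:inv}.

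By Lemma~\ref{lem:list} and \eqref{eq:inv}, restricting move $s$ to the list changes the optimum of $F_s$ by at most $2\alpha$. By backward induction, the tree game and the intermediate game differ by at most $2T\alpha$ at every position. By (i), the intermediate game and the true game differ by at most $4\alpha$. We used four events, each failing with probability at most $0.01$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

\begin{proof}
Let $\D=\frac12p+\frac12\,q_{\rm x}\otimes\delta_0$, where $\delta_0$ is the point mass at the dummy label. If $p_{\rm x}$ and $q_{\rm x}$ are $k$-regular, then $\D_{\rm x}$ is $2k$-regular. Run Theorem~\ref{thm:tree} with $2k$ and a small constant accuracy $\alpha'\le1/6$.

On laws that give the dummy label probability in $[\frac13,\frac23]$, conditioning on that label or on its complement is $O(1)$-Lipschitz for $\W$, by duality. By (i), all $\D_V$ and $\Dh_V$ are such laws. For fixed heads, $\Psi$ is therefore a $C$-Lipschitz function of the law of $(Vx,y)$. The constant $C$ does not depend on the heads or on $\alpha'$. This function extends to all laws with the same constant, and the extension is never evaluated.

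By the Arzel\`a--Ascoli theorem, some finite $\mathcal G_0\subset\mathcal G$ approximates every head within $\alpha'$ on the ball of radius $R$. It does not depend on $d$ and is built into the algorithm. By (i), restricting the heads to $\mathcal G_0$ changes all values by $O(\alpha')$. After division by $C$, what remains is a projection game whose symbols are the heads in $\mathcal G_0$.

Solve its tree game by backward induction. By (ii), applied at the root and after the first move, both the value and the best first move are correct within $O(\alpha')$. The implied constant does not depend on $\alpha'$, so we can choose $\alpha'$ to make the error at most $\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}[Proof of (a)]
Criteria are bounded, since $\W\le1$. After an affine rescaling, and decreasing $\alpha$ if needed, we may assume $0\le\mathcal S\le1$. For a classifier $h$, define
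\begin{equation}\label{eq:F}
F(h)=\sup_{f\in\Hc}\ \sup_{q':\,q'_{\rm x}=q_{\rm x}}\Big\{\mathcal S_{q'}(h)-\tfrac1\alpha\big(\Phi_{q'}(f)-\kappa\big)_+\Big\}.
\end{equation}
Pairs with $\Phi_{q'}(f)\le\kappa$ pay no penalty. Pairs with $\Phi_{q'}(f)>\kappa+\alpha$ give a negative value. Since $\mathcal Q_\kappa\neq\emptyset$, it follows that
\begin{equation}\label{eq:sandwich}
\sup_{q'\in\mathcal Q_\kappa}\mathcal S_{q'}(h)\le F(h)\le\sup_{q'\in\mathcal Q_{\kappa+\alpha}}\mathcal S_{q'}(h).
\end{equation}

The expression in braces is a Lipschitz function of the laws of $(h(x),f(x),y)$ under $p$ and $q'$. Apply Lemma~\ref{lem:relabel} with a small constant $\eta$. It shows that $F(h)$ changes by at most $\alpha/4$ if we allow only targets whose label is drawn from $\pi(h(x),f(x))$, for some $\pi\in\mathcal K$. For each such $\pi$, the expression is an objective in $(h,f)$, because $\pi$ is Lipschitz.

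Run the proof of Theorem~\ref{thm:game} with $T=2$ and accuracy $\alpha/4$, adding $\pi$ to the symbol of the second move. Let $\hat h$ be the best first move of the tree game, and let $\hat v$ be the value of that game. Then $\hat v$ is within $\alpha/2$ of both $F(\hat h)$ and $\inf_{\Hc}F$. So $\hat u=\hat v+\alpha/2$ satisfies
\begin{equation}\label{eq:cert}
F(\hat h)\le\hat u\le\inf_{h\in\Hc}F(h)+\alpha .
\end{equation}
Together with \eqref{eq:sandwich}, this proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Take $\mathcal S_q=\risk_q$ in \eqref{eq:F}, and let $F^\star$ be the infimum of $F$ over all measurable classifiers. By \eqref{eq:sandwich}, $F^\star\le\risk^\star_{\kappa+\alpha}$. We first show that $F^\star$ is nearly attained by a Lipschitz function of $O(1)$ projections.

Let $N=\lceil8/\alpha^2\rceil$, and let $h_1$ be constant. Given $h_j$, choose $f_j\in\Hc$ and $\pi_j\in\mathcal K$ that attain $F(h_j)$ within $\alpha/2$. Write $y_j(x)=\pi_j(h_j(x),f_j(x))$, and let $q_j$ be the target with this conditional label law. Let $h_{j+1}(x)$ be the Euclidean projection of $h_j(x)+\sqrt{2/N}\,y_j(x)$ onto $\Y$. This is online gradient ascent at each $x$ \citep{zink}. For any classifier $h$, telescoping $|h_j(x)-h(x)|^2$ gives
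\[
\sum_{j=1}^N\ip{h(x)-h_j(x)}{y_j(x)}\le\sqrt{2N}.
\]
Integrating over $q_{\rm x}$ gives $\sum_j\risk_{q_j}(h_j)\le\sum_j\risk_{q_j}(h)+\sqrt{2N}$. Subtract the penalties of the pairs $(f_j,q_j)$ from both sides and divide by $N$. We obtain
\[
\min_jF(h_j)-\alpha/2\le F(h)+\sqrt{2/N}\le F(h)+\alpha/2 .
\]
So some $h_j$ has $F(h_j)\le F^\star+\alpha$.

By induction, each $h_j$ has the form $g(Ux)$, with $U\in\ball^{Nr}$ and with $g$ being $L'$-Lipschitz for a constant $L'$. Let $\Hc'$ be the class of all such maps. It satisfies Assumption~\ref{as:model}. Repeat the proof of \eqref{eq:cert} with the first player using $\Hc'$ and the second player using $\Hc$, whose heads ignore the extra rows. This gives
\[
F(\hat h)\le\hat u\le F^\star+2\alpha\le\risk^\star_{\kappa+\alpha}+2\alpha .
\]
Now use the first inequality in \eqref{eq:sandwich}, and replace $\alpha$ by $\alpha/2$.
\end{proof}

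\subsection{Proof of Corollary~\ref{cor:wide}}

\begin{proof}
We use Maurey's sampling argument \citep{barron}. By homogeneity,
\[
W_2\relu(W_1x)=\sum_jc_j\,w_j\relu(u_j\cdot x)
\]
with unit vectors $w_j,u_j$ and weights $c_j\ge0$. By Cauchy--Schwarz, $c=\sum_jc_j\le|W_1||W_2|\le L^2$. We may assume $c>0$. Draw $r$ indices independently with probabilities $c_j/c$, and give each sampled unit the weight $c/r$. Putting a factor $\sqrt{c/r}$ in each layer keeps both norms at most $\sqrt c\le L$. So the sampled network $f'$ is still in $\Hc$.

Under a $k$-regular law, $\E(u\cdot x)^2\le2k$ for all $u\in\ball$. The expected squared error in the second layer is therefore at most $2kL^4/r$ in each domain. Hence every $f\in\Hc$ has such an $f'$ with
\[
\E_{p_{\rm x}}|f-f'|+\E_{q_{\rm x}}|f-f'|\le2L^3\sqrt{2k/r}.
\]
Let $\Hc_r\subset\Hc$ consist of the networks with $W_1=\tau U$, where $U\in\ball^r$ and $0\le\tau\le L/\sqrt r$. This class contains $f'$ and satisfies Assumption~\ref{as:model}. Replacing $\Hc$ by $\Hc_r$ changes the values in Theorem~\ref{thm:game}, the function $F$ in \eqref{eq:F}, and its infimum by $O(r^{-1/2})$, with constants independent of $r$. Choose $r$ to be a large constant, run the algorithms for $\Hc_r$ at a finer accuracy, and add this error to $\hat u$.
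\end{proof}

\end{document}
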